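\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[A short proof of consistency]{A short proof of consistency for spectral estimates of the number of communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of communities in a network can be estimated by counting the large eigenvalues of its non-backtracking matrix. Le and Levina showed that this estimate is consistent once the expected degree exceeds a large multiple of $\log n$. We give a short, self-contained proof of their theorem. A monotonicity argument replaces non-symmetric perturbation theory, and the sharp bound on the centered adjacency matrix is derived from the Cauchy--Schwarz inequality, with no counting of paths. The proof also removes their sparsity assumption. The same method yields their companion theorem on the Bethe Hessian matrix.
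\end{abstract}

\maketitle

\section{Introduction}

Many networks consist of communities, groups of nodes that connect to the rest of the network in a similar way. An algorithm that looks for these groups usually has to be told their number $K$. Under the stochastic block model \cite{HLL} and its relatives, $K$ is typically the rank of the expected adjacency matrix, so one can try to read it from a spectrum.

Two matrices were proposed for this purpose in the physics literature: the non-backtracking matrix \cite{K+} and the Bethe Hessian \cite{SKZ}. For block models with bounded expected degree $d$, the former was analyzed by \cite{BLM} and the latter by \cite{SZ,DM}; see \cite{HXCB} for slowly growing $d$. Le and Levina \cite{LL} treated general low-rank models on $n$ nodes with $d\ge C\log n$, where $K$ may grow with $n$. Their main result \cite[Theorem~4.2]{LL} says that exactly $K$ non-backtracking eigenvalues lie outside a circle of radius slightly larger than $\sqrt d$, and that these eigenvalues are real.

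Their proof has two substantial parts. One is a perturbation analysis of a non-symmetric matrix with nearly parallel eigenvectors, building on \cite{WW}. It can be shortened with the quadratic Bauer--Fike theorem of Coste and Zhu \cite{CZ}, which gives the simplest earlier route we know. One must then still follow the eigenvalues through the perturbation and show separately that the outliers are real. The other part, needed on either route, is the bound $2\sqrt d+O(\sqrt{\log n})$ on the norm of the centered adjacency matrix. It is quoted from \cite{BBK}, where it is proved by counting non-backtracking paths and applying a weighted Ihara--Bass formula and concentration of measure. This bound brings in a sparsity assumption, and \cite{LL} leave open whether it can be dropped.

In this paper we prove both parts directly. From outside we need only basic linear algebra and the inequalities of Weyl and Chernoff. First, the Bethe Hessian divided by its parameter is an increasing matrix function, so the number of outliers is \emph{equal} to the number of non-positive eigenvalues of two symmetric matrices. Second, the norm bound reduces to an explicit quadratic form, which we estimate by Cauchy--Schwarz. Sparsity is not used. Appendix~\ref{app:NB} contains the entire proof. Appendix~\ref{app:BH}, which is not needed for the main theorem, treats the Bethe Hessian estimate.

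Both steps adapt known ideas. The link between real non-backtracking eigenvalues and sign changes of the Bethe Hessian is described in \cite{SKZ}, and one inequality between the two counts is \cite[Lemma~5.4]{MRW}. The equality we use is an instance of the law of inertia for nonlinear eigenvalue problems \cite{KV}, and the bound on non-real eigenvalues is due to Kotani and Sunada \cite{KS}. Bounding a random matrix through its action on low-degree polynomials is the method of \cite{BKNPW} for Gaussian matrices, and of Meller \cite{Mel}, following Fang \cite{Fang}, for independent entries. Meller also separates the terms that reach a new node, as we do. His constants depend on moment ratios that are unbounded for sparse Bernoulli variables. Our additions to this method are Lemmas~\ref{lem:X} and \ref{lem:Y}, which are uniform in the edge probabilities and precise enough for the theorems of \cite{LL}.

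\section{Preliminaries}

Let $n\ge2$, and let $A$ be a symmetric $n\times n$ matrix whose entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}$. Loops are allowed; taking $p_{ii}=0$ excludes them. Let $d_i=\sum_jA_{ij}$, let $d$ be the average of the $\E d_i$, and put
\[
D=\mathrm{diag}(d_i),\qquad X=A-\E A,\qquad p_*=\max_{i,j}p_{ij},\qquad \eta=\sqrt{(\log n)/d}.
\]
Eigenvalues are counted with algebraic multiplicity, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the semidefinite order.

Weyl's inequality states that adding a symmetric matrix $V$ to a symmetric matrix changes each ordered eigenvalue by an amount in $[\lambda_{\min}(V),\lambda_{\max}(V)]$. Chernoff's inequality states that a sum $W$ of independent Bernoulli variables with $\E W=d$ satisfies $\mathbb{P}(|W-d|\ge td)\le2e^{-t^2d/3}$ for $0<t\le1$.

\subsection{The non-backtracking matrix}
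As in \cite{LL}, we work with the $2n\times2n$ form
\[
B=\begin{pmatrix}0&D-I\\-I&A\end{pmatrix}.
\]
For a simple graph, $B$ and the non-backtracking matrix indexed by directed edges have the same eigenvalues apart from $\pm1$ \cite{KS,K+}.

\subsection{The Bethe Hessian matrix}
This is the matrix $H(z)=(z^2-1)I-zA+D$. Taking a Schur complement gives
\begin{equation}\label{eq:det}
\det(zI-B)=\det H(z).
\end{equation}
For $t>0$ we normalize it as $M(t)=H(t)/t=tI+(D-I)/t-A$. Then $A$ cancels in differences:
\begin{equation}\label{eq:mono}
M(t)-M(s)=(t-s)\Big(I-\frac{D-I}{st}\Big).
\end{equation}

\section{Spectral estimates of the number of communities}

The non-backtracking estimate of $K$ counts the real eigenvalues of $B$ of magnitude at least $(1+\eps)\sqrt d$. The Bethe Hessian estimates count the negative eigenvalues of $H(r)$ at $r=(1+\eps)r_m$ or $r=(1+\eps)r_a$, where
\[
r_m^2=\frac{\sum_id_i(d_i-1)}{\sum_id_i},\qquad r_a^2=\frac1n\sum_id_i.
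\]
The two kinds of counts are related by a deterministic identity.

\begin{lemma}[Counting outliers]\label{lem:count}
Let $r>\|D-I\|^{1/2}$. Then all eigenvalues of $B$ of magnitude at least $r$ are real. The number of them in $[r,\infty)$ equals the number of non-positive eigenvalues of $H(r)$, and the number in $(-\infty,-r]$ equals that of $H(-r)$.
\end{lemma}

\section{Consistency}

We use two assumptions. The second depends on the margin $\eps>0$ of the estimator.

\begin{assumption}\label{as:deg}
For every $i$, $\E d_i=d\ge10^4\log n$. In particular, $\eta\le1/100$.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $\E A$ has exactly $K$ nonzero eigenvalues, each of magnitude at least
\[
\Lambda=(4+25\eta+2\eps^2)\sqrt d.
\]
\end{assumption}

\begin{theorem}[Consistency of the non-backtracking estimate]\label{thm:NB}
Let $\eps\ge7(\log n/d)^{1/4}$, and let Assumptions~\ref{as:deg} and \ref{as:rank} hold. With probability at least $1-1/n$, exactly $K$ eigenvalues of $B$ have magnitude at least $(1+\eps)\sqrt d$, and all of them are real.
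\end{theorem}

To recover \cite[Theorem~4.2]{LL}, take the margin used there,
\[
\eps=C\big[(\log n/d)^{1/4}+d^{-1/8}\big],
\]
with any constant $C\ge7$. Then $\Lambda\le4\sqrt d+(25+4C^2)(d^{1/4}+\sqrt{\log n})$, which is the eigenvalue condition of \cite[Assumption~4.2]{LL}. As in that theorem, $K$ is arbitrary and the eigenvalues of $\E A$ may have either sign. The further hypothesis $d^5p_*\le n^{-1/13}$ made there is not needed. The terms $d^{-1/8}$ and $d^{1/4}$ can also be removed, since the smallest allowed margin gives $\Lambda=4\sqrt d+123\sqrt{\log n}$.

For the Bethe Hessian, \cite{LL} use a smaller margin, of order $\eta$ instead of $\sqrt\eta$. To reach it we keep a weaker form of their sparsity condition.

\begin{assumption}\label{as:sparse}
The edge probabilities satisfy $d^3p_*\le1$.
\end{assumption}

\begin{theorem}[Consistency of the Bethe Hessian estimates]\label{thm:BH}
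Let $\eps\ge15\sqrt{\log n/d}$, let Assumptions~\ref{as:deg}--\ref{as:sparse} hold, and suppose that $\E A\succeq0$. With probability at least $1-1/n$, both $H((1+\eps)r_m)$ and $H((1+\eps)r_a)$ have exactly $K$ negative eigenvalues.
\end{theorem}

For $\eps=C\eta$ with $C\ge15$ we have $\Lambda\le4\sqrt d+(25+2C^2)\sqrt{\log n}$, so this contains \cite[Theorem~4.3]{LL}.

\section{Discussion}

Our proof counts the outliers of $B$ without locating the other eigenvalues. In particular, it bypasses the intermediate result \cite[Theorem~A.1]{LL}, which places every eigenvalue of $B/\sqrt{d-1}$ within $O(d^{-1/8})$ of the spectrum obtained by replacing $D$ with $dI$. By \cite[Corollary~2.4]{CZ} and \eqref{eq:event} below, this distance is $O((\log n/d)^{1/4})$, which gives the stated rate when $d\ge\log^2n$.

For $d$ of order $\log n$ that rate can fail. Fix a small $q>0$ and take $\lceil e^{8qm}\rceil$ disjoint blocks of $m$ nodes, joining distinct nodes of a block with probability $1-q$. As $m\to\infty$ we have $d/\log n\to(1-q)/(8q)$, which can be made as large as desired. Since $(1-q)^{2m}\ge e^{-4qm}$, with probability tending to one some block has two nodes $u,v$ that are each adjacent to all its other nodes. Then $H(z)(e_u-e_v)=(z^2+z+m-2)(e_u-e_v)$, so $B/\sqrt{d-1}$ has eigenvalues tending to $\pm\mathrm{i}/\sqrt{1-q}$. The comparison spectrum, however, lies on the unit circle and the real line. Theorem~\ref{thm:NB} shows that consistency is unaffected.

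We have not tried to improve the leading constant $4$ in Assumption~\ref{as:rank}. For block models with bounded degrees the corresponding constant is $1$ \cite{BLM}, and reaching it would take more than Weyl's inequality.

\appendix

\section{Proof of Theorem~\ref{thm:NB}}\label{app:NB}

\subsection{Spectrum of $B$}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $z$ is an eigenvalue of $B$, then by \eqref{eq:det} there is a unit vector $v\in\mathbb{C}^n$ with $H(z)v=0$. Thus $z$ solves the real quadratic equation $z^2-(v^*Av)z+v^*(D-I)v=0$. If $z$ is not real, the other root is $\bar z$, and $|z|^2=v^*(D-I)v<r^2$.

Let $\mu_1(t)\ge\dots\ge\mu_n(t)$ be the eigenvalues of $M(t)$, and let $\gamma=1-\|D-I\|/r^2>0$. By \eqref{eq:mono} and Weyl's inequality,
\[
\gamma(t-s)\le\mu_i(t)-\mu_i(s)\le2(t-s),\qquad t\ge s\ge r.
\]
So $\mu_i$ has exactly one zero in $[r,\infty)$ if $\mu_i(r)\le0$, and none otherwise. If $s$ is such a zero, then $\mu_i(t)$ is of exact order $t-s$ as $t\downarrow s$. Hence the multiplicity of any $s\ge r$ as a root of $\det(tI-B)=t^n\prod_i\mu_i(t)$ is the number of $i$ with $\mu_i(s)=0$. Summing over $s$ gives the count in $[r,\infty)$. For $(-\infty,-r]$, apply the same argument to $H(-t)/t=M(t)+2A$, which also satisfies \eqref{eq:mono}.
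\end{proof}

\subsection{Spectrum of $H(\pm r)$}

We need the following bound, proved in Section~\ref{sec:norm}.

\begin{theorem}[Norm of the centered adjacency matrix]\label{thm:norm}
Under Assumption~\ref{as:deg}, $\|X\|\le2\sqrt d+20\sqrt{\log n}$ with probability at least $1-n^{-3}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:NB}]
By Chernoff's inequality and Theorem~\ref{thm:norm}, with probability at least $1-2n^{-3}$,
\begin{equation}\label{eq:event}
\|D-dI\|\le4\eta d,\qquad\|X\|\le(2+20\eta)\sqrt d.
\end{equation}
On this event $\|D-I-dI\|\le5\eta d$. For $r=(1+\delta)\sqrt d$ with $\delta>0$, write
\begin{equation}\label{eq:split}
\frac{H(\pm r)}r=\mp\E A+V_\pm,\qquad V_\pm=\Big(r+\frac dr\Big)I+\frac{D-I-dI}r\mp X.
\end{equation}
Since $r+d/r=\big(2+\frac{\delta^2}{1+\delta}\big)\sqrt d$, we get
\begin{equation}\label{eq:V}
\Big(\frac{\delta^2}{1+\delta}-25\eta\Big)\sqrt d\,I\preceq V_\pm\preceq(4+25\eta+\delta^2)\sqrt d\,I.
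\end{equation}

Take $\delta=\eps\ge7\sqrt\eta$. Then $\delta^2/(1+\delta)\ge49\eta/1.7>25\eta$, so the eigenvalues of $V_\pm$ lie in $(0,\Lambda)$. By Weyl's inequality, when $V_\pm$ is added to $\mp\E A$, the negative eigenvalues stay negative and all the others end up positive. Therefore $H(r)$ and $H(-r)$ together have exactly $K$ non-positive eigenvalues. Since $r^2>(1+5\eta)d\ge\|D-I\|$, Lemma~\ref{lem:count} finishes the proof.
\end{proof}

\subsection{Norm of $X$}\label{sec:norm}

For an integer $k\ge1$, let $\mathcal P_k$ be the space of random vectors in $\R^n$ whose coordinates are polynomials of degree at most $k$ in the entries of $A$. For random vectors we use the inner product $\ip fg=\E f^Tg$. Theorem~\ref{thm:norm} follows from two lemmas, the first of which is the reduction used in \cite{BKNPW,Mel}.

\begin{lemma}\label{lem:moment}
Let $Z$ be a symmetric $n\times n$ matrix whose entries are affine functions of $A$, and let $\theta>0$. If $|\ip f{Zf}|\le\theta$ for all unit $f\in\mathcal P_k$, then $\|Z\|\le n^{2/k}\theta$ with probability at least $1-n^{-3}$.
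\end{lemma}

\begin{lemma}\label{lem:X}
If all expected degrees are at most $d$, then $|\ip f{Xf}|\le1+2\sqrt{d+12k}$ for all unit $f\in\mathcal P_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Take $k=\lceil\eta d\rceil$. Then $n^{2/k}\le e^{2\eta}$ and $12k\le13\eta d$. Also $1\le2\sqrt{\log n}=2\eta\sqrt d$. The two lemmas give, with the required probability,
\[
\|X\|\le e^{2\eta}(2+15\eta)\sqrt d\le(2+20\eta)\sqrt d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $Tf$ be the orthogonal projection of $Zf$ onto $\mathcal P_k$. Then $T$ is a symmetric operator on $\mathcal P_k$ with $\|T\|\le\theta$. Multiplication by $Z$ raises the degree by at most one, so $Z^ke_i=T^ke_i$ for each standard basis vector $e_i$. Hence
\[
\E\|Z\|^{2k}\le\E\tr Z^{2k}=\sum_i\ip{T^ke_i}{T^ke_i}\le n\theta^{2k},
\]
and Markov's inequality gives the claim.
\end{proof}

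\begin{proof}[Proof of Lemma~\ref{lem:X}]
We write the quadratic form in the usual Fourier basis. Consider only the unordered pairs $e=ij$ with $0<p_e<1$, since $X_e=0$ for the others, and let $\sigma_e=\sqrt{p_e(1-p_e)}$. For a set $S$ of such pairs, put $\chi_S=\prod_{e\in S}X_e/\sigma_e$. These products are orthonormal, and $X_e^2=\sigma_e^2+(1-2p_e)X_e$. So the coordinates of $f$ have expansions $f_i=\sum_{|S|\le k}f_i(S)\chi_S$ with $\sum_{i,S}f_i(S)^2=1$, and for any $e,i,j$,
\begin{equation}\label{eq:product}
\E[X_ef_if_j]=\sum_{S\ni e}\Big[\sigma_ef_i(S)f_j(S\setminus e)+\sigma_ef_i(S\setminus e)f_j(S)+(1-2p_e)f_i(S)f_j(S)\Big].
\end{equation}

From now on, sums involving $a,b,c$ run over ordered triples $(i,j,S)$ with $ij\in S$ and $|S|\le k$, where
\[
a=f_i(S),\qquad b=f_j(S),\qquad c=\sigma_{ij}f_j(S\setminus ij)-p_{ij}f_j(S).
\]
Summing \eqref{eq:product} with $e=ij$ over all $i,j$ and using the symmetry between $i$ and $j$, we obtain
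\begin{equation}\label{eq:form}
\ip f{Xf}=\sum a(b+2c).
\end{equation}

View $S$ as a graph with degrees $\deg_S(i)=|\{j:ij\in S\}|$, which add up to at most $2k$. Call $i$ \emph{isolated}, a \emph{leaf} or \emph{inner} in $S$ if its degree is $0$, $1$ or at least $2$. Let $F_0,F_1,F_2$ be the sums of $f_i(S)^2$ over the pairs $(i,S)$ of these three kinds. Then $F_0+F_1+F_2=1$, and
\begin{equation}\label{eq:ab}
\sum_{i\text{ leaf}}a^2=F_1,\qquad\sum_{i\text{ inner}}\frac{a^2}{\deg_S(i)}=F_2,\qquad\sum\deg_S(i)\,b^2\le2k.
\end{equation}
Since $\sigma_{ij}^2+p_{ij}^2=p_{ij}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:c}
c^2\le p_{ij}\big[f_j(S\setminus ij)^2+f_j(S)^2\big].
\end{equation}
A given square $f_j(R)^2$ appears on the right at most once for each $i$, namely when $S=R\cup\{ij\}$. If $i$ is inner in this $S$, then $\deg_S(i)\le2\deg_R(i)$. Summing over $i$ gives
\begin{equation}\label{eq:csum}
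\sum c^2\le d,\qquad\sum_{i\text{ inner}}\deg_S(i)\,c^2\le4kp_*\le4k.
\end{equation}
Swapping $i$ and $j$ exchanges $a$ and $b$. Therefore \eqref{eq:form}, followed by Cauchy--Schwarz with \eqref{eq:ab} and \eqref{eq:csum}, yields
\begin{align*}
|\ip f{Xf}|&\le\sum_{i,j\text{ leaves}}|ab|+2\sum_{i\text{ leaf}}|ac|+2\sum_{i\text{ inner}}|a|\,(|b|+|c|)\\
&\le1+2\sqrt{dF_1}+2(\sqrt2+2)\sqrt{kF_2}\\
&\le1+2\sqrt{d+12k}.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:BH}}\label{app:BH}

The lower bound in \eqref{eq:V} is positive only for margins of order at least $\sqrt\eta$, because it treats $X$ and $D$ separately. Their fluctuations partly cancel, so we now bound them together. Put $s=\sqrt d$ and $Y=sX-(D-dI)$.

\begin{lemma}\label{lem:Y}
Let Assumptions~\ref{as:deg} and \ref{as:sparse} hold, and let $k=\lfloor d/2\rfloor$. Then $-8d\le\ip f{Yf}\le2d+3$ for all unit $f\in\mathcal P_k$.
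\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:BH}]
Apply Lemma~\ref{lem:moment} to $Z=Y+3dI$, with $k=\lfloor d/2\rfloor$ and $\theta=5d+3$. Since $n^{2/k}\le1+5\eta^2$, it gives $\|Z\|\le5d+30\log n$, and so $sX\preceq D+(d+30\log n)I$. Thus with probability at least $1-3n^{-3}\ge1-1/n$ we have both \eqref{eq:event} and
\[
M(s)+\E A=\frac{(d-1)I+D-sX}s\succeq-32\eta^2sI.
\]

By \eqref{eq:event}, $r_m^2$ and $r_a^2$ are within $5\eta d$ of $d$, so $r_m$ and $r_a$ are within $3\eta s$ of $s$. Either choice of $r$ therefore equals $(1+\delta)s$ with $|\delta-\eps|\le3\eta(1+\eps)\le\eps/4$. In particular, $\delta\ge11\eta$ and $\delta^2<2\eps^2$. By \eqref{eq:mono}, the matrix $V_+=M(r)+\E A$ from \eqref{eq:split} satisfies
\[
V_+\succeq\Big(\frac{\delta(\delta-5\eta)}{1+\delta}-32\eta^2\Big)sI\succeq\Big(\frac{66}{1.11}-32\Big)\eta^2sI.
\]
Together with the upper bound in \eqref{eq:V}, this puts the eigenvalues of $V_+$ in $(0,\Lambda)$. By Weyl's inequality, $H(r)/r=-\E A+V_+$ has exactly $K$ negative eigenvalues.
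\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
We keep the notation from the proof of Lemma~\ref{lem:X}. Degrees in $S$ are at most $k$, so $\sum a^2=\sum b^2\le k$. By \eqref{eq:product} and \eqref{eq:csum},
\[
\ip f{(D-dI)f}=\sum_{i,j}\E[X_{ij}f_j^2]=\sum b(b+2c)\le2k+d\le2d.
\]
Lemma~\ref{lem:X} gives $s|\ip f{Xf}|\le6d$, and the lower bound follows.

For the upper bound, the identity above and \eqref{eq:form} give
\[
\ip f{Yf}=\sum(sa-b)(b+2c).
\]
By \eqref{eq:csum}, $\sum_{i\text{ inner}}c^2\le dp_*$, while $\sum(sa-b)^2\le(s+1)^2k\le d^2$. So the terms $2c(sa-b)$ with $i$ inner contribute at most $2\sqrt{d^3p_*}\le2$. We remove them and sort what remains by the endpoints of $ij$.

\smallskip\noindent\textbf{Two inner nodes.} The adjacency matrix of each graph $S$ has Frobenius norm at most $\sqrt{2k}\le s$. Hence these triples contribute $\sum(sa-b)b\le s\sum|ab|\le dF_2$.

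\smallskip\noindent\textbf{A leaf and an inner node.} Let $i$ be the leaf, and combine the triples $(i,j,S)$ and $(j,i,S)$. Since $2c(sa-b)\le c^2+(sa-b)^2$, their contribution is
\[
(sa-b)(b+2c)+(sb-a)a\le c^2+(d-1)a^2.
\]

\smallskip\noindent\textbf{Two leaves.} Since $2c(sa-b)\le2c^2+(sa-b)^2/2$, each triple contributes at most $2c^2+da^2/2$. Here $j$ is isolated in $S\setminus ij$, so \eqref{eq:c} gives $\sum_{i,j\text{ leaves}}c^2\le dF_0+1$.

\smallskip
A loop falls under the first or the third case. Adding the contributions and using \eqref{eq:ab} and \eqref{eq:csum}, we conclude that
\[
\ip f{Yf}\le2+dF_2+dF_1+\sum c^2+(dF_0+1)\le2d+3.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56, 2020. arXiv:1704.02945.

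\bibitem{BLM} C.~Bordenave, M.~Lelarge, and L.~Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.}, 46:1--71, 2018.

\bibitem{CZ} S.~Coste and Y.~Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. \emph{Random Matrices Theory Appl.}, 10, 2021. arXiv:1907.05603.

\bibitem{DM} D.~Dong and T.~McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026.

\bibitem{Fang} Y.~Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, 2026, as cited in \cite{Mel}.

\bibitem{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5:109--137, 1983.

\bibitem{HXCB} N.~Hwang, J.~Xu, S.~Chatterjee, and S.~Bhattacharyya. On the estimation of the number of communities for sparse networks. \emph{J. Amer. Statist. Assoc.}, 119, 2024.

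\bibitem{KV} A.~Kosti\'c and H.~Voss. On Sylvester's law of inertia for nonlinear eigenvalue problems. \emph{Electron. Trans. Numer. Anal.}, 40:82--93, 2013.

\bibitem{KS} M.~Kotani and T.~Sunada. Zeta functions of finite graphs. \emph{J. Math. Sci. Univ. Tokyo}, 7:7--25, 2000.

\bibitem{K+} F.~Krzakala, C.~Moore, E.~Mossel, J.~Neeman, A.~Sly, L.~Zdeborov\'a, and P.~Zhang. Spectral redemption in clustering sparse networks. \emph{Proc. Natl. Acad. Sci. USA}, 110:20935--20940, 2013.

\bibitem{LL} C.~M. Le and E.~Levina. Estimating the number of communities by spectral methods. \emph{Electron. J. Stat.}, 16, 2022. arXiv:1507.00827, whose numbering we follow.

\bibitem{Mel} R.~Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

\bibitem{MRW} S.~Mohanty, P.~Raghavendra, and D.~X. Wu. Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921, 2024.

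\bibitem{SKZ} A.~Saade, F.~Krzakala, and L.~Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{SZ} L.~Stephan and Y.~Zhu. Community detection with the Bethe-Hessian. In \emph{Conference on Learning Theory}, 2025. arXiv:2411.02835.

\bibitem{WW} K.~Wang and P.~M. Wood. Limiting empirical spectral distribution for the non-backtracking matrix of an Erd\H{o}s--R\'enyi random graph. \emph{Combin. Probab. Comput.}, 32, 2023.

\end{thebibliography}

\end{document}
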